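\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\expect}{\mathbb{E}}

\title{Analyzing Submodular Planning with a Linear Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wang, Zhang, Chaplot, Garagi\'c and Salakhutdinov that continuous greedy is a $(1-1/e-o(1))^2/H$ approximation for planning with a monotone submodular objective over a horizon $H$. We give a short, elementary proof for the same algorithm, parameters and success probability, with the stronger ratio $(1-1/e-o(1))/H$. The proof measures progress by a linear function, the expected sum of singleton values. It needs no multilinear extension, discretization estimate, correlation gap or Chernoff bound.
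\end{abstract}

\section{Introduction}
In a submodular Markov decision process (MDP), an agent is rewarded for the set of state-action pairs that it visits, and the rewards have diminishing returns. \citet{wang} proposed to plan in this model by running continuous greedy with sampled gradients. Their main result (their Theorem~1) says that, with probability at least $0.99$, the output policy $\pi$ and an optimal policy $\pi^*$ satisfy
\begin{equation}\label{eq:original}
f(\pi)\ge \frac{(1-1/e-o(1))^2}{H}\, f(\pi^*).
\end{equation}
The argument passes through the multilinear extension $F$, the expected value of the objective $f$ on a set with independently sampled elements. It imports two substantial results. One is the analysis of discretized, sampled continuous greedy by \citet{ccpv11}. The other is the correlation gap inequality \citep{ccpv07,adsy}.

An example of \citet{rz} suggests that $F$ is a finer tool than the theorem needs. Suppose a robot must walk down one of $k$ corridors of length $k$. Each corridor has its own landmark, visible along its whole length, and $f$ counts the landmarks seen. Every policy has value $1$, yet $F$ assigns a value of order $k$ to the choice of a uniformly random corridor. Simply adding up the values of the individual steps gives $k$, an error of the same order. This raises a question: can the algorithm be analyzed using this sum alone?

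\paragraph{Our Contributions.}
We show that it can. The key observation is that every sampled gradient is bounded, coordinate by coordinate, by the vector $r$ of singleton values. A direction that scores well against the sampled gradient therefore also scores well against $r$, so the linear potential $r\cdot y$ of the iterate $y$ obeys the usual greedy recurrence. This simplifies the analysis in three ways.
\begin{itemize}
\item The change in a linear potential over a finite step is known exactly, so there is no discretization error.
\item Sampling noise matters in only one fixed direction, that of the optimal policy. A variance bound and Markov's inequality control it.
\item The potential is compared directly with $f(\pi^*)$, so the correlation gap is not needed.
\end{itemize}
The full proof takes less than a page. Beyond elementary probability, its only outside ingredient is that dynamic programming solves a standard MDP.

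\subsection{Related Work}
\paragraph{Submodular Planning.}
The closest work is \citet{wang}, to whom the model and the algorithm are due. The sum of singleton values appears in the proof of their Lemma~3, where it links $F$ to the value of a policy, and our Lemma~\ref{lem:singleton} is a step of that proof. What we add is the use of this sum in place of $F$ throughout the run. \citet{prajapat} and \citet{desanti} gave curvature-dependent guarantees for other algorithms. \citet{rz} recently improved the approximation factor to $O(H^{\varepsilon})$ in polynomial time and to $O(\log H)$ in quasi-polynomial time. They also work with linear upper bounds on $f$, but their algorithm rounds a Sherali--Adams type relaxation, and their guarantees do not concern continuous greedy.

\paragraph{Analyses of Greedy Algorithms.}
Inequality~\eqref{eq:nwf} below and the recurrence that yields $1-1/e$ go back to \citet{nwf}. Averaging that inequality over a correlated random set is an idea from \citet{ccpv07}. Continuous greedy is due to \citet{vondrak} and \citet{ccpv11}. It is known to compete with the best correlated distribution having feasible marginals; see \citet{asw}, who credit the argument to Vondr\'ak. This refinement can already replace the correlation gap in the proof of~\eqref{eq:original} and remove the square, so we do not regard the better constant as the main novelty. That route, however, still follows the growth of $F$, and must bound both its second-order terms and the sampling error along the directions that the algorithm selects. Our proof needs neither bound.

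\section{Preliminaries}\label{sec:pre}
\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ and let $\Omega$ be a finite set. For $v\in\mathbb{R}^\Omega$ and $S\subseteq\Omega$, put $v(S)=\sum_{u\in S}v(u)$. If a random set $S$ contains each $u$ with probability $y(u)$, then $\expect[v(S)]=v\cdot y$, whatever the correlations. We write $S^y$ for the random set in which these events are independent.

\begin{definition}[Monotone Submodular Function]
For $f:2^\Omega\to\mathbb{R}_+$, let $\Delta_u(S)=f(S\cup\{u\})-f(S\setminus\{u\})$. We call $f$ \emph{monotone submodular} if $0\le\Delta_u(S')\le\Delta_u(S)$ for all $u\in\Omega$ and $S\subseteq S'\subseteq\Omega$.
\end{definition}

For such an $f$ and any $P,S\subseteq\Omega$, adding the elements of $P$ to $S$ one at a time gives
\begin{equation}\label{eq:nwf}
f(P)\le f(S\cup P)\le f(S)+\sum_{u\in P}\Delta_u(S).
\end{equation}

\subsection{Episodic Submodular MDPs}
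We are given a finite MDP with states $\states$, actions $\actions$, horizon $H$, a fixed initial state and known transition probabilities. Put $\Omega=\states\times\actions$ and $N=|\Omega|$. As in \citet{wang}, the states are divided into $H$ disjoint levels. A trajectory is thus a set $P\subseteq\Omega$ of exactly $H$ pairs, and $H\le N$. The objective $f:2^\Omega\to\mathbb{R}_+$ is monotone submodular.

A policy $\sigma$, which may be randomized and history dependent, generates a random trajectory $P$. Its value is $f(\sigma)=\expect[f(P)]$, and $x(\sigma)\in[0,1]^\Omega$ is the vector of probabilities $\Pr[u\in P]$. We fix an optimal policy $\pi^*$ and write $\opt=f(\pi^*)$ and $x^*=x(\pi^*)$.

For $w\in\mathbb{R}^\Omega$, the number $w\cdot x(\sigma)$ is the expected total reward of $\sigma$ in the standard MDP with rewards $w$. Dynamic programming finds a deterministic policy that maximizes it over all policies \citep[Chapter~4]{puterman}.

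\subsection{Singleton Values}
We assume that $f(\emptyset)=0$. Nothing is lost: subtracting $f(\emptyset)$ from $f$ does not affect the algorithm, which uses only the differences $\Delta_u$, and a bound $f(\pi)\ge c\,f(\pi^*)$ with $c\le1$ remains true when the same nonnegative constant is added to both values.

Define $r(u)=f(\{u\})=\Delta_u(\emptyset)$. For all $u$ and $S$,
\begin{equation}\label{eq:single}
0\le\Delta_u(S)\le r(u)\qquad\text{and}\qquad f(S)\le r(S).
\end{equation}
The first statement follows from the definition, and the second is~\eqref{eq:nwf} with $(S,\emptyset)$ in place of $(P,S)$.

\section{A Linear Potential for Continuous Greedy}
We first recall the algorithm, and then state three lemmas and the guarantee that follows from them. All four proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Algorithm}
Figure~\ref{fig:alg} shows the algorithm with $T$ rounds and $R$ samples per estimate. \citet{wang} take
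\begin{equation}\label{eq:params}
T=9N^2,\qquad R=\lceil 10(1+\log N)\,T^2\rceil .
\end{equation}
Our analysis applies to all positive integers $T$ and $R$, whether or not different pairs $u$ share samples within a round. Note that $y_t\in[0,1]^\Omega$ for every $t\le T$, and that the output satisfies $x(\pi)=y_T$.

\begin{figure}[ht]
\begin{framed}
\begin{enumerate}
\item Set $\delta=1/T$ and $y_0=0$.
\item In round $t=1,\dots,T$:
\begin{enumerate}
\item For each $u\in\Omega$, let $w_t(u)$ be the mean of $\Delta_u(S)$ over $R$ fresh independent samples $S$ of $S^{y_{t-1}}$.
\item By dynamic programming, choose a policy $\pi_t$ maximizing $w_t\cdot x(\pi_t)$.
\item Set $y_t=y_{t-1}+\delta\,x(\pi_t)$.
\end{enumerate}
\item Return the policy $\pi$ that draws $t\in[T]$ uniformly and then follows $\pi_t$.
\end{enumerate}
\end{framed}
\caption{The continuous greedy algorithm of \citet{wang}.}
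\label{fig:alg}
\end{figure}

\subsection{Approximation Guarantee}
Our potential is $r\cdot y_t$. It overestimates the value of a policy by at most a factor of $H$.

\begin{lemma}\label{lem:singleton}
Every policy $\sigma$ satisfies $r\cdot x(\sigma)\le H f(\sigma)$.
\end{lemma}

Let $g_t(u)=\expect[\Delta_u(S^{y_{t-1}})\mid y_{t-1}]$ be the quantity that $w_t(u)$ estimates, and let
\[
\varepsilon_t=(g_t-w_t)\cdot x^*
\]
be the sampling error in the direction of the optimal policy. Up to this error, each round closes a $\delta$ fraction of the gap between the potential and $\opt$.

\begin{lemma}\label{lem:progress}
In every run and every round $t$, we have $r\cdot x(\pi_t)\ge\opt-r\cdot y_{t-1}-\varepsilon_t$.
\end{lemma}

The error is small on average.

\begin{lemma}\label{lem:noise}
For every $t$, we have $\expect[\varepsilon_t]=0$ and $\expect|\varepsilon_t|\le H\cdot\opt/(2\sqrt R)$.
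\end{lemma}

Solving the recurrence given by Lemma~\ref{lem:progress} yields the guarantee.

\begin{theorem}\label{thm:main}
For any $T,R\ge1$, with probability at least $0.99$,
\[
f(\pi)\ge\frac1H\Bigl(1-\frac1e-\frac{50H}{\sqrt R}\Bigr)f(\pi^*).
\]
With the parameters~\eqref{eq:params}, the ratio is at least $(1-1/e-2/N)/H$.
\end{theorem}

For $N\ge4$, the number $1-1/e-2/N$ lies in $[0,1]$ and is therefore at least its own square. Hence Theorem~\ref{thm:main} implies~\eqref{eq:original}, with $2/(|\states||\actions|)$ as the $o(1)$ term.

\subsection{Special Cases}
\paragraph{One Round.}
Since $y_0=0$, we have $w_1=g_1=r$, and Lemmas~\ref{lem:singleton} and~\ref{lem:progress} give $f(\pi_1)\ge\opt/H$ in every run. This is the elementary fact that dynamic programming on singleton values is a $1/H$ approximation. By itself it does not give~\eqref{eq:original}, because $\pi_1$ has weight only $1/T$ in the output.

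\paragraph{One Sample.}
The errors $\varepsilon_t$ have mean zero. Taking expectations in~\eqref{eq:final} below therefore gives $\expect[f(\pi)]\ge(1-1/e)\opt/H$ for every $T$, even when $R=1$.

\section{Conclusion}
The main guarantee of \citet{wang} follows from the classical greedy recurrence applied to the sum of singleton values. The proof is short because it never shows that $y_T$ approximately maximizes the multilinear extension. That property is used in their separate result on rounding under cardinality constraints, but the theorem for general submodular MDPs does not require it.

\appendix
\section{Missing Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:singleton}}
\begin{proof}
By monotonicity, each of the $H$ pairs $u$ on a trajectory $P$ has $r(u)\le f(P)$. Thus $r(P)\le Hf(P)$. Take the expectation over the trajectory of $\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}
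\begin{proof}
By~\eqref{eq:nwf} and~\eqref{eq:single}, all sets $P$ and $S$ satisfy $f(P)\le r(S)+\sum_{u\in P}\Delta_u(S)$. Fix $y_{t-1}$, and average this inequality over a trajectory $P$ of $\pi^*$ and an independent set $S=S^{y_{t-1}}$. The result is
\[
\opt\le r\cdot y_{t-1}+g_t\cdot x^*.
\]
By~\eqref{eq:single}, $w_t\le r$ in every coordinate. Using this and then the optimality of $\pi_t$ for the rewards $w_t$,
\[
r\cdot x(\pi_t)\ \ge\ w_t\cdot x(\pi_t)\ \ge\ w_t\cdot x^*\ =\ g_t\cdot x^*-\varepsilon_t\ \ge\ \opt-r\cdot y_{t-1}-\varepsilon_t.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Given $y_{t-1}$, the estimate $w_t(u)$ is an average of $R$ independent variables in $[0,r(u)]$, each with mean $g_t(u)$. Hence $\expect[\varepsilon_t]=0$. The conditional variance of $w_t(u)$ is at most $r(u)^2/(4R)$, so $\expect|g_t(u)-w_t(u)|\le r(u)/(2\sqrt R)$. Multiplying by $x^*(u)$, summing over $u$ and applying Lemma~\ref{lem:singleton} to $\pi^*$ gives
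\[
\expect|\varepsilon_t|\le\frac{r\cdot x^*}{2\sqrt R}\le\frac{H\cdot\opt}{2\sqrt R}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $y_t=y_{t-1}+\delta\,x(\pi_t)$, Lemma~\ref{lem:progress} gives
\[
\opt-r\cdot y_t\le(1-\delta)(\opt-r\cdot y_{t-1})+\delta\varepsilon_t.
\]
Iterate from $y_0=0$ and use $(1-\delta)^T\le1/e$. Together with Lemma~\ref{lem:singleton} and $x(\pi)=y_T$, this yields
\begin{equation}\label{eq:final}
Hf(\pi)\ \ge\ r\cdot y_T\ \ge\ (1-1/e)\,\opt-\varepsilon,
\qquad\text{where }\ \varepsilon=\sum_{t=1}^T\delta(1-\delta)^{T-t}\varepsilon_t.
\end{equation}
The weights in $\varepsilon$ are nonnegative and sum to at most $1$, so $\expect|\varepsilon|\le H\cdot\opt/(2\sqrt R)$ by Lemma~\ref{lem:noise}. By Markov's inequality, $|\varepsilon|\le50H\cdot\opt/\sqrt R$ with probability at least $0.99$, which proves the first claim. Under~\eqref{eq:params} we have $\sqrt R\ge3T=27N^2$. As $H\le N$, it follows that $50H/\sqrt R\le2/N$.
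\end{proof}

\end{document}
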